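\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On a Necessary Condition for Trackability:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bacinoglu, Sun and Uysal stated a necessary condition, with parameters
$\rho$ and $q$, for tracking an integer-valued process with bounded
$m$-th error moment. Their theorem is false as printed, so it cannot be
proved at full strength. We prove a corrected version, for their whole
parameter range, by two applications of H\"older's inequality. The
correction changes the way limits are compared and the order of the
R\'enyi entropy, and the new order is best possible. Among trackable
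processes for which the limits exist, the printed inequality is valid in
general exactly when $q\le\rho+2-\rho/m$. The consequence used to bound
anytime capacity remains true.
\end{abstract}

\section{Introduction}
An estimator can follow an unstable source only if its observations
carry information as fast as the source creates it. When a moment of the
error has to stay bounded, rare large errors matter, and an average
information rate does not settle the question. This is the motivation
for anytime capacity \cite{Sahai,SahaiMitter}. Bacinoglu, Sun and Uysal
\cite{BSU} treated general integer-valued sources. Their main result,
\cite[Theorem 1]{BSU}, compares an exponential moment of the information
density with a R\'enyi entropy of the source.

The argument in \cite{BSU} rounds the estimator, with separate cases for
$m\le1$ and $m>1$. It then applies a moment-entropy lemma to the
conditional law of the error, and brings in the information density by a
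reverse H\"older inequality. The two remaining steps, averaging over the
observations and passing to the limit, are both invalid. We know of no
other proof and of no earlier correction.

The tools used here have precedents. Pairing H\"older's inequality with
a harmonic sum is Ar{\i}kan's method for guessing moments \cite{Arikan}.
Its adaptation to estimation errors, and the use of the zeta function
for unbounded sources, are from \cite{BSU}. Esposito, Vandenbroucque and
Gastpar apply a reverse H\"older inequality first conditionally and then
over the observations \cite[Theorem 4]{EVG}. For $q=\rho+1$, the first
of our two steps is essentially an instance of their Corollary 1.
Inequalities between R\'enyi information and R\'enyi entropies of
different orders also appear in \cite{MT}. None of these results is
assumed below.

This note establishes the following for integer-valued sources.
\begin{itemize}
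\item We prove a corrected necessary condition under the hypotheses of
\cite[Theorem 1]{BSU} (Theorem~\ref{th:bounded}). The proof needs no
rounding, no case distinction and no moment-entropy lemma. A small
change covers unbounded sources, including the endpoint $\rho=m$
(Theorem~\ref{th:general}).
\item We show that both corrections are forced
(Examples~\ref{ex:limits} and~\ref{ex:order}), and that the R\'enyi order
cannot be lowered for any admissible $m,\rho,q$
(Theorem~\ref{th:sharp}).
\item We recover the inequality from which \cite{BSU} obtains its bound
on anytime capacity (Corollary~\ref{co:gallager}).
\end{itemize}

\section{System Model}
Throughout, the source $\{X_t\}_{t\ge1}$ is integer-valued, the
observations $\{Y_t\}_{t\ge1}$ take values in a finite or countable set,
and $Y_{1:t}=(Y_1,\ldots,Y_t)$. Logarithms are natural.

\begin{definition}[\cite{BSU}]
Let $m>0$. We call $\{X_t\}$ order $m$ moment trackable based on
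$\{Y_t\}$ when some real-valued functions $f_t$ achieve
\begin{equation}\label{eq:track}
\sup_{t}\E\big[|X_t-f_t(Y_{1:t})|^m\big]<\infty .
\end{equation}
\end{definition}

For a random variable $U\ge0$ and $0<s<\infty$, put
$\|U\|_s=\E[U^s]^{1/s}$, and let $\|U\|_\infty$ be the essential
supremum. We use H\"older's inequality on a probability space in the
form
\begin{equation}\label{eq:holder}
\|UV\|_s\le\|U\|_a\|V\|_b
\quad\text{if}\quad \frac1s\ge\frac1a+\frac1b ,
\end{equation}
where $s,a,b\in(0,\infty]$. When $1/s=1/a+1/b$, this is the usual
inequality for $U^sV^s$. The general case follows because
$\|\cdot\|_s$ is nondecreasing in $s$.

\section{Main Results}
\subsection{Necessary Conditions for Trackability}
The R\'enyi entropy of order $\gamma\in(1,\infty]$ and the information
density are given by
\begin{align}
e^{-H_\gamma(X)}&=\|P_X(X)\|_{\gamma-1},\label{eq:renyi}\\
e^{-i(X;Y)}&=P_X(X)/P_{X|Y}(X|Y).\label{eq:density}
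\end{align}
For $\rho>0$ and $q\ge\rho+1$, set
\begin{equation}\label{eq:L}
L_t(\rho,q)=-\frac1\rho\log\E\Big[
\E\big[e^{-\frac\rho q i(X_t;Y_{1:t})}\,\big|\,Y_{1:t}\big]^q\Big].
\end{equation}
Theorem 1 of \cite{BSU} assumes a finite observation alphabet and
\begin{equation}\label{eq:growth}
|X_t|\le c_t,\qquad \lim_{t\to\infty}\frac1t\log\log c_t=0 .
\end{equation}
It asserts that order $m$ moment trackability implies
\begin{equation}\label{eq:printed}
\liminf_{t\to\infty}\frac{L_t(\rho,q)}{t}\ge
\limsup_{t\to\infty}\frac{H_\alpha(X_t)}{t}
\end{equation}
whenever $0<\rho\le m$ and $q>\rho+1$, where
\begin{equation}\label{eq:alpha}
\alpha=\frac{q-1}{q-\rho-1}.
\end{equation}
Section~\ref{se:counter} disproves this assertion. In the corrected
statement, the two sides are compared at the same time $t$, and $\alpha$
is replaced by any order $\gamma\in(1,\infty]$ with
\begin{equation}\label{eq:order}
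\frac1\rho\ge\frac1m+\frac1{\gamma-1}.
\end{equation}
The smallest such order, which gives the strongest conclusion, is
$1+m\rho/(m-\rho)$, read as $\infty$ when $\rho=m$.

\begin{theorem}\label{th:bounded}
Let $\{X_t\}$ satisfy \eqref{eq:growth} and be order $m$ moment
trackable based on $\{Y_t\}$. Let $0<\rho\le m$ and $q\ge\rho+1$, and
let $\gamma$ satisfy \eqref{eq:order}. Then
\begin{equation}\label{eq:main}
\liminf_{t\to\infty}\frac{L_t(\rho,q)-H_\gamma(X_t)}{t}\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{ap:bounded}.
\end{proof}

If we only wish to compare limits of the same kind, the growth condition
is not needed.

\begin{theorem}\label{th:general}
Let $\{X_t\}$ be order $m$ moment trackable based on $\{Y_t\}$, and let
$\rho,q,\gamma$ be as in Theorem~\ref{th:bounded}. Then
\begin{equation}\label{eq:general}
\liminf_{t\to\infty}\frac{L_t(\rho,q)}{t}\ge
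\liminf_{t\to\infty}\frac{H_\gamma(X_t)}{t},
\end{equation}
and the same holds with $\limsup$ on both sides.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{ap:general}.
\end{proof}

This yields the printed inequality in the following cases.

\begin{corollary}\label{co:printed}
Let $\{X_t\}$ be order $m$ moment trackable based on $\{Y_t\}$, let
$0<\rho\le m$ and $q>\rho+1$, and suppose that at least one of the two
sequences in \eqref{eq:printed} converges. Then \eqref{eq:printed} holds
if
\begin{equation}\label{eq:range}
q\le\rho+2-\rho/m .
\end{equation}
If every $X_t$ is uniform on a finite set, \eqref{eq:range} can be
omitted.
\end{corollary}
\begin{proof}
Since $1/(\alpha-1)=(q-\rho-1)/\rho$, condition \eqref{eq:range} is
equivalent to \eqref{eq:order} for $\gamma=\alpha$. For uniform $X_t$,
take $\gamma=\infty$ instead and note that
$H_\infty(X_t)=H_\alpha(X_t)$. Now apply Theorem~\ref{th:general}, with
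lower limits if $H_\alpha(X_t)/t$ converges and with upper limits if
$L_t(\rho,q)/t$ converges.
\end{proof}

One can also keep the order $\alpha$ for all $0<\rho\le m$ and
$q>\rho+1$, at the price of changing the outer exponent in \eqref{eq:L}.
Put $\rho'=\rho/(q-\rho)$. Then $1/\rho'=1/\rho+1/(\alpha-1)$, so
$(\rho',\alpha)$ satisfies \eqref{eq:order}. Hence both theorems hold
with $\gamma=\alpha$ when $L_t(\rho,q)$ is replaced by
$L_t(\rho',\rho'+1)$, which equals
\[
-\frac{q-\rho}{\rho}\log\E\Big[
\E\big[e^{-\frac\rho q i(X_t;Y_{1:t})}\,\big|\,Y_{1:t}\big]
^{\frac{q}{q-\rho}}\Big].
\]

\subsection{Counterexamples and Sharpness}\label{se:counter}
Both examples use binary observations and the source
$X_t=\sum_{j\le t}2^{t-j}Y_j$. It satisfies \eqref{eq:growth} with
$c_t=2^t$ and can be tracked with zero error. Since $X_t$ and $Y_{1:t}$
determine each other, $e^{-i(X_t;Y_{1:t})}=P_{X_t}(X_t)$, and therefore
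\begin{equation}\label{eq:noiseless}
L_t(\rho,q)=H_{1+\rho}(X_t).
\end{equation}

\begin{example}[the limits]\label{ex:limits}
Let the $Y_t$ be independent fair bits at the times in
$A=\bigcup_{k\ge1}((2k)!,(2k+1)!]$, and zero at all other times. Let
$n_t$ count the times in $A$ up to $t$. Then $X_t$ is uniform on
$2^{n_t}$ values, so $L_t(\rho,q)=H_\alpha(X_t)=n_t\log2$. The ratio
$n_t/t$ has lower limit $0$ and upper limit $1$. Thus
\eqref{eq:printed} reads $0\ge\log2$ for every choice of $m,\rho,q$.
The faulty step is the passage to (43) in \cite{BSU}.
\end{example}

\begin{example}[the order]\label{ex:order}
Let the $Y_t$ be i.i.d.\ with $\Pr(Y_t=1)=1/3$. Take $m=\rho=2$ and
$q=5$, so that $\alpha=2$. For every $t$,
\[
\frac{L_t(2,5)}{t}=H_3(Y_1)=\log\sqrt3
<\log\frac95=\frac{H_2(X_t)}{t}.
\]
So \eqref{eq:printed} fails although both limits exist. The faulty step
leads from (38) to (39) in \cite{BSU}, where the expectation of a
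product of two dependent functions of $Y_{1:t}$ is split.
\end{example}

The next theorem shows that \eqref{eq:order} is exactly the right
condition.

\begin{theorem}\label{th:sharp}
Let $0<\rho\le m$. There are a binary i.i.d.\ process $\{Y_t\}$ and a
source with $0\le X_t<4^t$, order $m$ moment trackable based on
$\{Y_t\}$, with the following property. For every $q\ge\rho+1$ and every
$\gamma>1$ that violates \eqref{eq:order}, both limits below exist and
\[
\lim_{t\to\infty}\frac{L_t(\rho,q)}{t}<
\lim_{t\to\infty}\frac{H_\gamma(X_t)}{t}.
\]
\end{theorem}
\begin{proof}
Given in Appendix~\ref{ap:sharp}.
\end{proof}

Taking $\gamma=\alpha$ gives a counterexample to \eqref{eq:printed},
with both limits existing, whenever \eqref{eq:range} fails. Together
with Corollary~\ref{co:printed}, this decides \eqref{eq:printed} for all
parameters in the class of processes whose limits exist.

\subsection{Consequences for Anytime Capacity}
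The bounds on anytime capacity in \cite{BSU} are derived through
Gallager's function \cite{Gallager}. For discrete $Z$ and $Y$ we write
it as
\[
E_0(m;Z,Y)=-\log\sum_y\Big[\sum_z P(z)P(y|z)^{\frac1{1+m}}\Big]^{1+m}.
\]

\begin{corollary}\label{co:gallager}
Let $Z_{1:t}$ be discrete channel inputs such that
$X_t\to Z_{1:t}\to Y_{1:t}$ is a Markov chain for every $t$. If
$\{X_t\}$ is order $m$ moment trackable based on $\{Y_t\}$, then
\begin{equation}\label{eq:gallager}
\liminf_{t\to\infty}\frac{E_0(m;Z_{1:t},Y_{1:t})}{mt}\ge
\liminf_{t\to\infty}\frac{H_\infty(X_t)}{t}.
\end{equation}
\end{corollary}
\begin{proof}
Bayes' rule gives $mL_t(m,m+1)=E_0(m;X_t,Y_{1:t})$. By the Markov
property and concavity,
\[
P(y|x)^{\frac1{1+m}}\ge\sum_z P(z|x)P(y|z)^{\frac1{1+m}} .
\]
Averaging over $x$ gives the known data-processing inequality
$E_0(m;X_t,Y_{1:t})\le E_0(m;Z_{1:t},Y_{1:t})$ (cf.\ \cite{PV}). Now
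apply Theorem~\ref{th:general} with $\rho=m$, $q=m+1$ and
$\gamma=\infty$.
\end{proof}

Corollary 1 of \cite{BSU} has an upper limit on the right of
\eqref{eq:gallager}, and Example~\ref{ex:limits} with $Z_t=Y_t$ refutes
that version. However, for a source that is uniform on $2^{Rt}$ values,
the right side of \eqref{eq:gallager} is $R\log2$. This gives inequality
(21) of \cite{BSU}, the only consequence of their Theorem 1 used in the
anytime capacity bound \cite[Corollary 2]{BSU}. The errors found here
therefore do not affect that bound.

\section{Conclusion}
The necessary condition of \cite{BSU} becomes true once its two sides
are compared at equal times and the R\'enyi order is chosen according to
\eqref{eq:order}. That constraint is the exponent condition in H\"older's
inequality, and it cannot be relaxed.

\appendix
\subsection{The Proof of Theorem \ref{th:bounded}}\label{ap:bounded}
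Take estimators satisfying \eqref{eq:track}. Fix $t$, write $X=X_t$ and
$Y=Y_{1:t}$, and put $W_t=1+|X-f_t(Y)|$. By \eqref{eq:density},
\[
e^{-i(X;Y)}=T\cdot W_tP_X(X),\qquad T=\frac1{W_tP_{X|Y}(X|Y)} .
\]
The posterior probability cancels in the conditional mean of $T$:
\begin{equation}\label{eq:harmonic}
\E[T\mid Y]\le\sum_{|x|\le c_t}\frac1{1+|x-f_t(Y)|}\le K_t,
\end{equation}
where $K_t=2+2\log(2c_t+1)$. The second inequality is the harmonic sum
bound, since there are at most $2c_t+1$ terms and at most two
denominators lie in each interval $[k,k+1)$, $k=1,2,\ldots$.

Since $q/\rho\ge1+1/\rho$, we may apply \eqref{eq:holder} conditionally
on $Y$ with $(s,a,b)=(\rho/q,1,\rho)$. Raised to the power $\rho$, it
gives
\begin{equation}\label{eq:first}
\E\big[e^{-\frac\rho q i(X;Y)}\,\big|\,Y\big]^q
\le K_t^\rho\,\E\big[(W_tP_X(X))^\rho\,\big|\,Y\big].
\end{equation}
Average over $Y$ and take $\rho$-th roots. Then apply \eqref{eq:holder}
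with $(s,a,b)=(\rho,m,\gamma-1)$, as \eqref{eq:order} permits, and use
\eqref{eq:renyi}:
\begin{align}
e^{-L_t(\rho,q)}&\le K_t\|W_tP_X(X)\|_\rho\nonumber\\
&\le K_t\|W_t\|_m\,e^{-H_\gamma(X)} .\label{eq:second}
\end{align}
Finally, $\|W_t\|_m$ is bounded by \eqref{eq:track}, because
$(1+d)^m\le2^m(1+d^m)$ for $d\ge0$, and $\log K_t=o(t)$ by
\eqref{eq:growth}. Taking logarithms gives \eqref{eq:main}.\qed

\subsection{The Proof of Theorem \ref{th:general}}\label{ap:general}
Keep the notation above, fix $\theta\in(0,1)$, and move part of the
prior probability into $T$:
\[
e^{-i(X;Y)}=T'\cdot W_tP_X(X)^\theta,\qquad T'=T\,P_X(X)^{1-\theta}.
\]
H\"older's inequality for sums, with exponents $1/(1-\theta)$ and
$1/\theta$, and the same count of denominators give
\begin{align*}
\E[T'\mid Y]&\le\sum_{x\in\mathbb Z}
\frac{P_X(x)^{1-\theta}}{1+|x-f_t(Y)|}\\
&\le\Big(2\sum_{k\ge1}k^{-1/\theta}\Big)^{\theta}=:C_\theta<\infty .
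\end{align*}
Repeat \eqref{eq:first} and \eqref{eq:second} with this factorization,
using $(s,a,b)=(\rho,m,(\gamma-1)/\theta)$ in the second step. The
result is
\[
L_t(\rho,q)\ge\theta H_\gamma(X_t)-\log\big(C_\theta\|W_t\|_m\big).
\]
The last term is bounded in $t$. Divide by $t$, take lower limits (or
upper limits) on both sides, and let $\theta\uparrow1$.\qed

\subsection{The Proof of Theorem \ref{th:sharp}}\label{ap:sharp}
Let the $Y_t$ be i.i.d.\ bits with $\Pr(Y_t=1)=1/3$, and put
$h_s=H_{1+s}(Y_1)\le\log2$ for $s>0$. Since $P_{Y_1}(Y_1)$ is not
constant, \eqref{eq:renyi} shows that $h_s$ is strictly decreasing in
$s$. For a word $y\in\{0,1\}^t$, let $p(y)$ be its probability, let
$b(y)$ be the integer with binary digits $y$, and set
\[
V(y)=p(y)e^{th_\rho},\qquad N(y)=\big\lceil V(y)^{\rho/m}\big\rceil .
\]
Write $Y=Y_{1:t}$. Then $\|p(Y)\|_s=e^{-th_s}$, so $\E[V(Y)^\rho]=1$.
Also $1\le N(y)\le2^t$. With $U$ uniform on $[0,1)$ and independent of
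the observations, define
\[
X_t=2^t\,b(Y)+\lfloor N(Y)U\rfloor\in[0,4^t).
\]
The estimator $2^tb(Y)$ has error at most $N(Y)-1<V(Y)^{\rho/m}$. Its
$m$-th error moment is thus at most $1$, and the source is trackable.

Since $X_t$ determines $Y$, we have
\[
P_{X_t}(X_t)=p(Y)/N(Y),\qquad e^{-i(X_t;Y)}=p(Y).
\]
The second identity gives $L_t(\rho,q)=th_\rho$ for every $q$.

Let $u=\gamma-1$. The failure of \eqref{eq:order} means that $u$ is
finite and $u(1-\rho/m)<\rho$. Choose $\delta\in(0,\rho/m)$ with
$u(1-\delta)<\rho$. Put $M(y)=\max\{1,V(y)^{\rho/m}\}$. Then
$N\ge M\ge V^\delta$, so
\[
P_{X_t}(X_t)\le p(Y)^{1-\delta}e^{-\delta th_\rho}.
\]
Taking $\|\cdot\|_u$ of both sides yields, for every $t$,
\[
\frac{H_\gamma(X_t)}{t}\ge(1-\delta)h_{u(1-\delta)}+\delta h_\rho
>h_\rho ,
\]
where the middle expression does not depend on $t$.

It remains to show that $H_\gamma(X_t)/t$ converges. Put
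$g_t=-\log\|p(Y)/M(Y)\|_u\ge0$. Since $M\le N\le2M$, we have
$|H_\gamma(X_t)-g_t|\le\log2$. Under concatenation of words, $p$ and $V$
are multiplicative, so $M$ is submultiplicative. By independence,
$g_{t+t'}\le g_t+g_{t'}$. Hence $g_t/t$ converges by Fekete's lemma on
subadditive sequences.\qed

\end{document}
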